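# $\mathcal G$-variation in $\mathcal L^p$-spaces by doubling the number of units

Claude

*Autonomous unpublished manuscript*

**Abstract:** Šámalová proved that a function represented as an integral of $\mathcal L^p$ units against a signed measure $\nu$ has $\mathcal G$-variation at most $\|\nu\|$. We give a short proof of this theorem for all $1<p<\infty$ at once. We compare two independent random networks and show that doubling their size reduces the mean $p$-th power of their distance by a fixed factor. The reason is that one of the real numbers $u+v$, $u-v$ involves cancellation. No separation theorem, duality, separability or vector-valued integration is needed. The versions for bounded and for continuous activation functions follow as corollaries.

**Keywords:** $\mathcal G$-variation, integral representation, neural networks, symmetrization

Can a network with a continuum of hidden units be approximated by finite networks without increasing the total output weight? Šámalová [Sa08, Theorem 2.8] showed that it can, for every measurable family of units bounded in $\mathcal L^p$, $1<p<\infty$. This is the central estimate of her paper, since it makes the rates of Maurey, Jones and Barron, and of Darken et al., available for functions given by integrals. We derive it from the theorems of Jensen and Tonelli for real-valued functions and a one-line inequality between two numbers.

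In Section 1 we fix notation and review the earlier proofs. Section 2 contains the theorem and its complete proof, followed by the bounded and continuous versions. In Section 3 we recover the equivalence between integral representations and limits of finite networks. Section 4 gives two applications.

## 1 Approximation by Convex Combinations

### 1.1 $\mathcal G$-variation

Let $\varphi:H\times A\to\mathbb R$, where $H$ is a set of inputs and $A$ a nonempty set of parameters. Put $\varphi_a=\varphi(\cdot,a)$ and $\mathcal G=\{\pm\varphi_a:a\in A\}$. If $\mathcal G$ lies in a normed space, the *$\mathcal G$-variation* [Ku97] of an element $f$ of that space is
$$\|f\|_{\mathcal G}=\inf\{c>0: f\in\operatorname{cl}\operatorname{conv}c\,\mathcal G\}.$$
We write $\operatorname{conv}_n$ for convex combinations of at most $n$ elements. We study functions
$$f(x)=\int_A\varphi(x,a)\,\mathrm d\nu(a),\tag{1.1}$$
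where $\nu$ is a signed measure of finite total variation $\|\nu\|$.

### 1.2 Earlier Proofs

Bounds of the form $\|f\|_{\mathcal G}\le\|\nu\|$ have been obtained in four ways.

**A. Riemann sums.** Kůrková, Kainen and Kreinovich [KKK97] treated continuous and Heaviside units. Šámalová [Sa08, Theorem 2.3] reached bounded measurable units by Luzin's theorem and estimates on several exceptional sets.

**B. Separation.** The proof of [Sa08, Theorem 2.8] uses the Hahn–Banach theorem and the representation of the dual of $\mathcal L^p$. It needs a separate argument for $f\in\mathcal L^p$. Kůrková [Ku12] also works with linear functionals.

**C. Simple functions.** Kainen and Kůrková [KK09] use the Bochner integral, as do Siegel and Xu [SX21, Lemma 3] in Hilbert spaces. On this route one proves that $a\mapsto\varphi_a$ is strongly measurable, approximates it by simple functions with values in $\mathcal G$, and identifies the vector-valued integral with (1.1).

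**D. Sampling.** For $p=2$ one can draw the units at random and compute a variance. This is Maurey's method [Ps81], applied to networks by Barron [Ba93]. For other $p$ the variance identity is replaced by symmetrization and the Rademacher type of $\mathcal L^p$; see [DDGS93] and, recently, [HT26, Section 4.2] and [LZ26, Section 3]. The usual proof of the type inequality distinguishes $p\le2$ from $p>2$, and in the second case rests on Khintchine's inequality.

Our proof is closest to D, from which it takes sampling and symmetrization. The point is that the theorem does not need the type inequality. Any fixed gain over convexity for *two* summands suffices, and such a gain is evident on the real line. The principle that a gain for a fixed number of summands can be iterated is classical in Banach space geometry; see Beck [Be62] and Pisier [Ps73], and James [Ja64] for the two-summand condition. Our contribution is to use it in a scalar form that proves the whole theorem directly. Routes B–D can also be written briefly once their supporting theory is granted. The proof below is brief without that theory.

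## 2 Bounds on $\mathcal G$-variation

### 2.1 $\mathcal L^p$ Activation Functions

In [Sa08] the sets $H$ and $A$ are Euclidean, $\lambda$ is Lebesgue measure and $\nu$ is a Radon measure. We do not need these restrictions.

**Theorem 2.1 ($\mathcal G$-variation in $\mathcal L^p$ [Sa08, Theorem 2.8])** *Let $1<p<\infty$, let $\lambda$ be a $\sigma$-finite measure on $H$, and let $\nu$ be a finite signed measure on $A$. Suppose $\varphi$ is measurable on $H\times A$ and $\|\varphi_a\|_p\le b$ for all $a\in A$. Then (1.1) defines a function $f\in\mathcal L^p(H,\lambda)$, and*
$$f\in\operatorname{cl}_{\mathcal L^p}\operatorname{conv}\|\nu\|\mathcal G .$$
*In particular, $\|f\|_{\mathcal G}\le\|\nu\|$.*

**Proof:** For real $u,v$ we have
$$\Big|\frac{u+v}2\Big|^p+\Big|\frac{u-v}2\Big|^p\le\kappa\,\big(|u|^p+|v|^p\big),\qquad \kappa=\frac12+\frac1{2^p}<1.\tag{2.1}$$
Indeed, we may assume $u\ge v\ge0$. The first term is then at most $(u^p+v^p)/2$ by convexity, and the second is at most $u^p/2^p$.

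The case $\nu=0$ is trivial. Otherwise divide $\nu$ by $\|\nu\|$, and reverse the signs of both $\nu$ and $\varphi_a$ on the negative set of a Hahn decomposition. This leaves $\mathcal G$ unchanged, so we may assume that $\nu$ is a probability measure. By Tonelli's theorem $\int_A|\varphi(x,a)|^p\,\mathrm d\nu(a)<\infty$ for almost every $x$, so $f$ is defined almost everywhere and is measurable.

Draw $a_1,a_1',a_2,a_2',\dots$ independently from $\nu$ and put
$$f_n=\frac1n\sum_{i=1}^n\varphi_{a_i},\qquad f_n'=\frac1n\sum_{i=1}^n\varphi_{a_i'},\qquad D_n=\mathbb E\|f_n-f_n'\|_p^p .$$
Write $f_{2n}-f_{2n}'=(U+V)/2$, where $U=f_n-f_n'$ and $V$ is the same expression formed from the indices $n+1,\dots,2n$. Exchanging $a_i$ with $a_i'$ for these indices preserves the joint distribution, fixes $U$ and turns $V$ into $-V$. Hence, by (2.1),
$$2D_{2n}=\mathbb E\int_H\Big(\Big|\frac{U+V}2\Big|^p+\Big|\frac{U-V}2\Big|^p\Big)\mathrm d\lambda\le\kappa\,\mathbb E\big(\|U\|_p^p+\|V\|_p^p\big)=2\kappa D_n .$$

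For almost every $x$ we have $f(x)=\mathbb Ef_n'(x)$, so Jensen's inequality in the primed variables gives $\mathbb E|f_n(x)-f(x)|^p\le\mathbb E|f_n(x)-f_n'(x)|^p$. Integrating over $H$, we get
$$\mathbb E\|f_n-f\|_p^p\le D_n.\tag{2.2}$$
For $n=2^m$ the right-hand side is at most $\kappa^mD_1\le\kappa^m(2b)^p$. Thus for every $m$ some realization of $f_{2^m}\in\operatorname{conv}\mathcal G$ lies within $2b\kappa^{m/p}$ of $f$. This proves both $f\in\mathcal L^p$ and $f\in\operatorname{cl}\operatorname{conv}\mathcal G$. □

Note: measurability of $\varphi$ refers to the product $\sigma$-algebra, and every expectation above is an ordinary scalar integral over a finite power of $A$. The theorem also holds if $\varphi$ is measurable only for the completion of $\lambda\times|\nu|$. In that case take a product-measurable version and discard a $|\nu|$-null set of parameters outside which $\varphi_a$ is unchanged as an element of $\mathcal L^p$. This preserves $f$ almost everywhere and can only shrink $\mathcal G$.

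### 2.2 Bounded and Continuous Activation Functions

The other two general bounds of [Sa08] follow from Theorem 2.1. The first includes the exponent $p=1$.

**Corollary 2.2 (Bounded units [Sa08, Theorem 2.3])** *Let $1\le p<\infty$, and let $H\subseteq\mathbb R^d$ and $A\subseteq\mathbb R^k$ have finite Lebesgue measure. Let $w\in\mathcal L^1(A)$ and $\varphi\in\mathcal L^\infty(H\times A)$, with $\mathcal G\subseteq\mathcal L^p(H)$. Then $f(x)=\int_Aw(a)\varphi(x,a)\,\mathrm da$ satisfies $\|f\|_{\mathcal G}\le\|w\|_1$ in $\mathcal L^p(H)$.*

**Proof:** After discarding a null set of parameters, we have $\|\varphi_a\|_\infty\le\|\varphi\|_\infty$ for all $a$. Apply Theorem 2.1 with $\mathrm d\nu=w\,\mathrm da$ and exponent $2p$. Since $H$ has finite measure, convergence in $\mathcal L^{2p}(H)$ implies convergence in $\mathcal L^p(H)$. □

**Corollary 2.3 (Continuous units [Sa08, Theorem 2.6])** *Let $H\subseteq\mathbb R^d$ and $A\subseteq\mathbb R^k$ be compact, let $\varphi\in C(H\times A)$, and let $\nu$ be a signed Radon measure on $A$. Then the function (1.1) is a uniform limit of elements of $\operatorname{conv}\|\nu\|\mathcal G$.*

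**Proof:** Take a dense sequence $(x_j)$ in $H$ and apply Theorem 2.1 with $p=2$ and $\lambda=\sum_j2^{-j}\delta_{x_j}$. We obtain $h_n\in\operatorname{conv}\|\nu\|\mathcal G$ with $h_n(x_j)\to f(x_j)$ for every $j$. Each $h\in\{f,h_1,h_2,\dots\}$ satisfies
$$|h(x)-h(y)|\le\|\nu\|\max_{a\in A}|\varphi(x,a)-\varphi(y,a)| .$$
Given $\varepsilon>0$, uniform continuity of $\varphi$ and compactness of $H$ provide $J$ such that, for every $x$, the right-hand side is below $\varepsilon$ for some $y\in\{x_1,\dots,x_J\}$. Therefore $\|h_n-f\|_\infty\le2\varepsilon+\max_{j\le J}|h_n(x_j)-f(x_j)|$, which is below $3\varepsilon$ for large $n$. □

## 3 Integral Representations

For continuous units the bound has a converse. Its proof in [Sa08] is already short, and we include that argument for completeness. It uses Helly's theorem: on a compact metric space, a sequence of signed Radon measures of norm at most $c$ has a subsequence that converges, against every continuous function, to a signed Radon measure of norm at most $c$.

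**Theorem 3.1 (Integrals and limits of sums [Sa08, Theorems 2.6 and 3.4])** *Let $H$, $A$, $\varphi$ be as in Corollary 2.3, and let $c\ge0$. A function $f$ is a uniform limit of elements of $\operatorname{conv}c\,\mathcal G$ if and only if it has a representation (1.1) with a signed Radon measure of norm at most $c$.*

**Proof:** If $\|\nu\|\le c$, then $\operatorname{conv}\|\nu\|\mathcal G\subseteq\operatorname{conv}c\,\mathcal G$ because $\mathcal G=-\mathcal G$, and Corollary 2.3 applies. Conversely, let $h_n\in\operatorname{conv}c\,\mathcal G$ converge to $f$. Each $h_n$ has the form (1.1) with a finitely supported measure $\nu_n$ of norm at most $c$. Let $\nu$ be a subsequential limit given by Helly's theorem. Testing against $\varphi(x,\cdot)$ yields (1.1) for every $x$. □

## 4 Applications

The proof of Theorem 2.1 gives a polynomial rate of approximation, though not the best exponent. In [Sa08, Corollary 2.4] rates are obtained by combining the bound on variation with [DDGS93]. For $p\le2$ the same rate, with the same constant, comes directly from our exchange of parameters if we add one unit at a time. This is the classical estimate for sums of symmetric variables [BE65].

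**Corollary 4.1 (Rates for $1<p\le2$)** *Under the assumptions of Theorem 2.1 with $p\le2$, for every $n\ge1$,*
$$\big\|f-\operatorname{conv}_n\|\nu\|\mathcal G\big\|_p\le\frac{2b\|\nu\|}{n^{1-1/p}} .$$

**Proof:** Normalize $\nu$ as before. Concavity and subadditivity of $t\mapsto t^{p/2}$ give
$$\tfrac12\big(|u+v|^p+|u-v|^p\big)\le(u^2+v^2)^{p/2}\le|u|^p+|v|^p .$$
Apply this pointwise to $u=n(f_n-f_n')$ and $v=\varphi_{a_{n+1}}-\varphi_{a_{n+1}'}$. Exchanging $a_{n+1}$ with $a_{n+1}'$ shows that $(n+1)^pD_{n+1}\le n^pD_n+D_1$. Hence $D_n\le n^{1-p}(2b)^p$, and (2.2) gives the claim. □

Next, call $\sigma:\mathbb R\to\mathbb R$ *sigmoidal* if it is nondecreasing, with limit $0$ at $-\infty$ and $1$ at $+\infty$. Put $\mathcal G_\sigma=\{\pm\sigma(w\cdot x+r):w\in\mathbb R^d,\ r\in\mathbb R\}$, and let $\vartheta$ be the indicator function of $[0,\infty)$.

**Corollary 4.2 (Independence of the sigmoid [Sa08, Theorem 2.9])** *Let $H\subseteq\mathbb R^d$ be compact and $1<p<\infty$. Then $\|f\|_{\mathcal G_\sigma}=\|f\|_{\mathcal G_\vartheta}$ for every $f\in\mathcal L^p(H)$ and every sigmoidal $\sigma$.*

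**Proof:** We show that each of $\mathcal G_\sigma$, $\mathcal G_\vartheta$ lies in the closed convex hull of the other. Both hulls contain all constants in $[-1,1]$, which covers the units with $w=0$. Let $t(x)=w\cdot x+r$ with $w\ne0$, so that the level sets of $t$ are null. By dominated convergence, $\sigma(Nt)\to\vartheta(t)$ in $\mathcal L^p(H)$ as $N\to\infty$.

For the other direction, let $\nu$ be the probability measure with distribution function $s\mapsto\sigma(s+)$. Since $\sigma$ has at most countably many jumps,
$$\sigma(t(x))=\int_{\mathbb R}\vartheta(t(x)-s)\,\mathrm d\nu(s)$$
for almost every $x$. Theorem 2.1 gives $\sigma(t)\in\operatorname{cl}\operatorname{conv}\mathcal G_\vartheta$. □

## 5 Conclusion

The bound $\|f\|_{\mathcal G}\le\|\nu\|$ in $\mathcal L^p$ reduces to two estimates: $\mathbb E\|f_n-f\|_p^p\le D_n$, and $D_{2n}\le(\frac12+2^{-p})D_n$. Both are proved pointwise and then integrated. Unlike the proof by separation, the argument also specifies the approximating networks: their units are drawn independently from $|\nu|/\|\nu\|$, and their output weights are $\pm\|\nu\|/n$.
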